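\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Error Bound for\\ Laplace Importance Sampling Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplace importance sampling optimization (LISO) estimates the minimizer of a function by a weighted mean of random evaluation points. Dragomir, Portier and Priser bounded its mean squared error and deduced the rate $n^{-4/(d+2)}$ for $n$ evaluations in dimension $d$. We give a short, self-contained proof of their bound. It rests on one pathwise inequality for weighted means and on dominated convergence, and it treats fixed and adaptive sampling at once.

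The proof needs second moments instead of fourth moments, and for fixed sampling it identifies the optimal leading constant. We also make two corrections to the original statement, and show by examples that both are necessary.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a function, not necessarily convex, whose values can be queried and whose minimizer $x^*$ is sought. From independent points $X^1,\dots,X^n$ with density $q_0$, Dragomir, Portier and Priser \cite{DPP} form the LISO estimate
\[
x_n=\frac{\sum_{i=1}^n w^iX^i}{\sum_{i=1}^n w^i},\qquad w^i=\frac{e^{-\alpha f(X^i)}}{q_0(X^i)}.
\]
It approximates the mean of the density $\pi_\alpha:=e^{-\alpha f}/Z_\alpha$, where $Z_\alpha:=\int e^{-\alpha f}$, and this density concentrates at $x^*$ as $\alpha\to\infty$. Their main theorem \cite[Theorem~2]{DPP} states that the mean squared Monte Carlo error is $O(\alpha^{d/2-1}/n)$ once $n$ exceeds $\alpha^{d/2}$ by a logarithmic factor.

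The original proof first analyzes an unnormalized estimator, using the higher-order Laplace expansion of \cite{Kir}, and applies the result to the numerator and to the denominator. It then controls the event of a small denominator with the Cauchy--Schwarz inequality, fourth-moment estimates and Bernstein's inequality. For adaptive sampling, the argument is repeated with Freedman's inequality.

\paragraph{Contributions.}
We derive the theorem and its adaptive version \cite[Theorem~3]{DPP} together from two facts, each proved in a few lines. The first is an inequality for weighted means that involves only second moments (Proposition~\ref{prop:ratio}). The second is the leading term of Laplace's approximation (Lemma~\ref{lem:laplace}). The unnormalized estimator, the fourth moments, the inequalities of Bernstein and Freedman and the higher-order expansion all disappear. After one integration by parts, the same lemma also gives the bias, and hence the optimization rate.

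We keep the original sample size condition, need two derivatives of $f$ instead of four, and lower the leading factor from $9$ to $3$. For differentiable test functions, any factor above $1/2$ will do. The printed statement needs two corrections: the minimum must be well separated, and the constant must be computed in coordinates where the Hessian of $f$ at $x^*$ is the identity. Section~\ref{ss:compare} gives the exact comparison.

\paragraph{Key idea: a pathwise bound.}
After normalization, the error is a weighted mean $R=\sum_iW_iY_i/S$, where $S=\sum_iW_i$, $\E W_i=1$ and $\E W_iY_i=0$. For any $\delta\in(0,1)$ and $t>0$,
\begin{equation}\label{eq:key}
\norm R^2\le\frac{\norm{\sum_iW_iY_i}^2}{(1-\delta)^2n^2}+\sum_{i=1}^n\norm{Y_i}^2\prod_{j=1}^ne^{t(1-\delta-W_j)}.
\end{equation}
Indeed, if $S\ge(1-\delta)n$, the first term is enough. Otherwise the product exceeds $1$, and the second term is enough because $R$ is a convex combination of the $Y_i$.

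Each summand of the second term has one factor per sample, so its expectation can be taken one sample at a time. We never separate the size of the error from the probability that $S$ is small, which is the step that costs fourth moments in \cite{DPP}. Independence plays no role.

\paragraph{Related work.}
We know of no other proof of the theorem than that of \cite{DPP}, from which we keep the distinction between large and small $S$ and the use of convexity. The bound on $\E e^{-tW}$ through $e^{-u}\le1-u+u^2/2$ is the one behind Maurer's inequality \cite{Mau}. The martingale structure of adaptive importance sampling is used in \cite{PD}. What we add is their combination in \eqref{eq:key}.

For independent samples, general bounds on self-normalized estimators appear in \cite{APSS,DJKW}. The bound of \cite[Theorem~2.1]{APSS} for bounded test functions has order $\alpha^{d/2}/n$ here, which is too large by a factor $\alpha$. In \cite[Theorem~2.2]{DJKW}, a mean squared error $O(1/n)$ is obtained when $WY\in L^2$, $W\in L^p$ and $Y\in L^r$ with $pr/(p+r+2)\ge2$. Proposition~\ref{prop:ratio} needs only $p=r=2$.

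The order $\alpha^{d/2-1}$ of the asymptotic variance was found earlier, for Bayesian posteriors, in \cite{SSW}. Lemma~\ref{lem:laplace} is classical (see \cite[Chapter~IX]{Won} for Laplace's method), as is its proof by rescaling. Our treatment of the bias uses $\nabla f$ as a control variate through Stein's identity, as in \cite{MSI}.

\section{Algorithms}

Algorithm~\ref{algo} describes both schemes of \cite{DPP}, for a measurable test function $\varphi:\R^d\to\R^\ell$. In the basic scheme $q_i=q_0$ for all $i$. In the adaptive scheme the density $q_i$ may depend measurably on $X^1,\dots,X^i$. The estimate of $x^*$ is $x_n=\pi_{n,\alpha}(\mathrm{id})$.

\begin{algorithm}[ht]
\caption{LISO with a fixed or adaptive policy \cite{DPP}}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} $\alpha$, $n$, a policy $(q_i)_{i\ge0}$, a test function $\varphi$
\FOR{$i=1,\dots,n$}
\STATE Given the past, draw $X^i\sim q_{i-1}$ and set $w^i=e^{-\alpha f(X^i)}/q_{i-1}(X^i)$
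\ENDFOR
\STATE \textbf{Output:} $\pi_{n,\alpha}(\varphi)=\sum_iw^i\varphi(X^i)\big/\sum_iw^i$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

\subsection{Informal statement of main result}

We write $H_h$ for the Hessian of a function $h$, and $\pi_\alpha(h):=\int h\,\pi_\alpha$. Norms are Euclidean.

\begin{assumption}\label{hyp:f}
The function $f$ is measurable, $\int e^{-f}<\infty$, and $f$ is $C^2$ near $x^*$ with $H:=H_f(x^*)$ positive definite. The minimum is well separated:
\begin{equation}\label{eq:sep}
\inf_{\norm{x-x^*}>r}f(x)>f(x^*)\qquad\text{for all }r>0.
\end{equation}
\end{assumption}

\begin{theorem}[informal version of Corollary~\ref{cor}]\label{th:informal}
Suppose that Assumption~\ref{hyp:f} holds, that $f$ is $C^3$ near $x^*$, and that the sampling densities have heavy enough tails and bounded second moments. For large $\alpha$, and $n$ larger than $\alpha^{d/2}$ by a logarithmic factor,
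\[
\E\norm{x_n-x^*}^2=O\bigl(\alpha^{d/2-1}/n+\alpha^{-2}\bigr).
\]
In particular, the choice $\alpha\propto n^{2/(d+2)}$ gives $\E\norm{x_n-x^*}^2=O(n^{-4/(d+2)})$.
\end{theorem}

\subsection{Laplace approximation}

Set
\[
m_\alpha:=\sqrt{\det H}\,\Bigl(\frac{\alpha}{2\pi}\Bigr)^{d/2},\qquad \Delta_Hh:=\Tr(H^{-1}H_h),
\]
and let $G\sim\mathcal N(0,H^{-1})$. The next lemma, proved in Section~\ref{ss:prooflemma}, supplies all the asymptotics we need.

\begin{lemma}\label{lem:laplace}
Let Assumption~\ref{hyp:f} hold. Let $h:\R^d\to\R$ be measurable with $\int|h|e^{-2f}<\infty$. Suppose that $h(x^*+u)=P(u)+o(\norm u^k)$ as $u\to0$, where $P$ is a homogeneous polynomial of degree $k\ge0$, possibly zero. Then, as $\alpha\to\infty$,
\[
m_\alpha e^{\alpha f(x^*)}Z_\alpha\to1\qquad\text{and}\qquad\alpha^{k/2}\pi_\alpha(h)\to\E P(G).
\]
\end{lemma}

In particular, if $h$ is twice differentiable at $x^*$, and $h$ and $\nabla h$ vanish there, the case $k=2$ reads
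\begin{equation}\label{eq:quad}
\alpha\,\pi_\alpha(h)\to\tfrac12\Delta_Hh(x^*).
\end{equation}

\subsection{Analysis of basic and adaptive LISO}

Write $\bar\varphi:=\varphi-\varphi(x^*)$. One assumption covers both schemes; for the basic one, take $g_0=q_0$.

\begin{assumption}\label{hyp:q}
There are constants $c_0,K_0$ and a deterministic measurable function $g_0>0$, continuous at $x^*$, such that almost surely, for all $i\ge0$,
\[
e^{-(f-f(x^*))}\le c_0\,g_0,\qquad g_0\le q_i,\qquad\int\norm{\bar\varphi}^2q_i\le K_0.
\]
The function $\psi:=\norm{\bar\varphi}^2/g_0$ is twice differentiable at $x^*$, and $H_\psi(x^*)\ne0$.
\end{assumption}

Since $\psi\ge0=\psi(x^*)$, we have $\nabla\psi(x^*)=0$ and $H_\psi(x^*)\succeq0$. Hence $\Gamma_\psi:=\Delta_H\psi(x^*)$ is positive. The scale of the error is
\[
V_\alpha:=m_\alpha\,2^{-d/2}\,\frac{\Gamma_\psi}{2\alpha}=V_1\,\alpha^{d/2-1}.
\]
The main theorem is proved in Section~\ref{sec:proof} of the appendix.

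\begin{theorem}\label{th:main}
Let Assumptions~\ref{hyp:f} and~\ref{hyp:q} hold. Let $A=3$ or, if $\varphi$ is differentiable at $x^*$, let $A$ be any number larger than $1/2$. There are $c,C>0$, depending only on $f,g_0,\varphi,K_0,A$, such that whenever $\alpha\ge1$ and $n\ge1$ satisfy
\begin{equation}\label{eq:n}
n\ge c\,\alpha^{d/2}\log\bigl(n\alpha^{2-d/2}(\sqrt n+\alpha^{d/4})\bigr),
\end{equation}
we have
\begin{equation}\label{eq:main}
\E\norm{\pi_{n,\alpha}(\varphi)-\pi_\alpha(\varphi)}^2\le A\,\frac{V_\alpha}{n}\Bigl(1+\frac C\alpha\Bigr).
\end{equation}
\end{theorem}

Adding the bias of $\pi_\alpha(\varphi)$ gives the optimization bound, proved in Section~\ref{sec:proofcor}.

\begin{coro}\label{cor}
Let Assumptions~\ref{hyp:f} and~\ref{hyp:q} hold, with $f$ of class $C^3$ and $\varphi$ of class $C^2$ near $x^*$. Set
\[
\Gamma_\varphi:=\sum_{j=1}^\ell\bigl|\Delta_H\varphi_j(x^*)-\ps{H^{-1}\nabla\varphi_j(x^*),\nabla\Delta_Hf(x^*)}\bigr|,
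\]
and let $D>\Gamma_\varphi^2/2$ (for instance $D=\Gamma_\varphi^2$ if $\Gamma_\varphi>0$). Let $c,C$ be the constants of Theorem~\ref{th:main} for $A=1$. There is $\tilde\alpha\ge1$, depending only on $f,\varphi,D$, such that for $\alpha\ge\tilde\alpha$ and $n$ satisfying \eqref{eq:n},
\[
\E\norm{\pi_{n,\alpha}(\varphi)-\varphi(x^*)}^2\le\frac{2V_\alpha}{n}\Bigl(1+\frac C\alpha\Bigr)+\frac D{\alpha^2}.
\]
\end{coro}

Theorem~\ref{th:informal} is the case $\varphi=\mathrm{id}$. When $\alpha\propto n^{2/(d+2)}$, the ratio $n/\alpha^{d/2}$ grows like a power of $n$, so \eqref{eq:n} holds for all large $n$.

\paragraph{Proof ideas.}
Taking expectations in \eqref{eq:key} gives the following inequality, which makes no reference to $f$ or $\alpha$.

\begin{prop}\label{prop:ratio}
Let $(W_i,Y_i)_{1\le i\le n}$ take values in $(0,\infty)\times\R^\ell$ and be adapted to a filtration $(\mathcal F_i)_{0\le i\le n}$. Write $\E_i:=\E[\,\cdot\mid\mathcal F_{i-1}]$. Suppose that there are constants $v,\sigma^2,K$ such that, almost surely and for all $i$,
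\[
\E_iW_i=1,\quad\E_i[W_iY_i]=0,\quad\E_iW_i^2\le v,\quad\E_i\norm{W_iY_i}^2\le\sigma^2,\quad\E_i\norm{Y_i}^2\le K.
\]
Then, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:ratio}
\E\left\lVert\frac{\sum_iW_iY_i}{\sum_iW_i}\right\rVert^2\le\frac{\sigma^2}{(1-\delta)^2n}+3Kn\exp\Bigl(-\frac{\delta^2n}{2v}\Bigr).
\end{equation}
\end{prop}

For LISO, Lemma~\ref{lem:laplace} gives $\sigma^2=O(V_\alpha)$, $v=O(\alpha^{d/2})$ and $K=O(1)$. Condition \eqref{eq:n} then makes the last term negligible.

\subsection{Comparison with the original statement}\label{ss:compare}

Theorems~2 and~3 of \cite{DPP} assert \eqref{eq:main}, under \eqref{eq:n} and for large $\alpha$, with $A=9$ and with $C_{f,\psi}=\Tr H_\psi(x^*)$ in place of $\Gamma_\psi$. They assume $f\in C^4$, fourth moments of $\varphi$, and $C_{f,\psi}>0$. Their hypotheses imply all of ours except \eqref{eq:sep}, and their fourth-moment bound enters their constants as $K_0$ enters ours. There are thus two differences, and Section~\ref{sec:examples} shows that neither can be avoided.

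\paragraph{Separation.}
Only uniqueness of the minimizer is assumed in \cite{DPP}. However, the expansion used there \cite[Theorem~1.1]{Kir} is derived from \cite[Theorem~2.1]{Kir}, which requires \eqref{eq:sep}. Without \eqref{eq:sep}, the bound \eqref{eq:main} can fail for every $A$.

\paragraph{Coordinates.}
In \cite[Theorem~1.1]{Kir}, derivatives are taken in coordinates where $H=I_d$. Computed in those coordinates, the constants $C_{f,\psi}$ and $C_{f,\varphi}$ of \cite{DPP} are exactly $\Gamma_\psi$ and $\Gamma_\varphi$. With this reading, our results contain their Theorems~2 and~3 and their Corollary~1.

If $C_{f,\psi}$ is read in the original coordinates, Theorem~\ref{th:main} still gives the printed inequality when $\Gamma_\psi\le3C_{f,\psi}$. For $\varphi$ differentiable at $x^*$, it gives the printed inequality when $\Gamma_\psi<18C_{f,\psi}$, and that inequality is false for the basic scheme when $\Gamma_\psi>18C_{f,\psi}$. We make no claim in the case of equality.

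\section{Discussion}

The proof shows that, throughout the range \eqref{eq:n}, the error of basic LISO is controlled by its asymptotic variance, up to a factor close to one and a lower-order term. The shape of $f$ enters only through the three numbers $v,\sigma^2,K$. Proposition~\ref{prop:ratio} therefore remains available for degenerate minima, where Lemma~\ref{lem:laplace} would have to be replaced. As in \cite{DPP}, the adaptive bound depends on the policy through its lower envelope, so it does not show a gain from adaptation.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

By translating the variable and subtracting constants from $f$ and $\varphi$, we arrange throughout the appendix that $x^*=0$, $f(0)=0$ and $\varphi(0)=0$. In particular $f\ge0$.

\subsection{Proof of Proposition~\ref{prop:ratio}}

We take expectations in \eqref{eq:key} with $t=\delta/v$. Note that $t\le1$, since $v\ge(\E_iW_i)^2=1$. The $W_iY_i$ are martingale differences, hence orthogonal, so $\E\norm{\sum_iW_iY_i}^2\le n\sigma^2$. This gives the first term of \eqref{eq:ratio}.

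Put $L_j:=e^{t(1-\delta-W_j)}$ and $\rho:=e^{-t\delta/2}=e^{-\delta^2/(2v)}$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
\[
\E_jL_j\le e^{t(1-\delta)}\bigl(1-t+t^2v/2\bigr)\le e^{-t\delta+t^2v/2}=\rho.
\]
Also $L_i\le e^te^{-t\delta}\le3\rho$, so $\E_i[\norm{Y_i}^2L_i]\le3K\rho$. Conditioning on $\mathcal F_{n-1},\dots,\mathcal F_0$ in turn gives
\[
\E\Bigl[\norm{Y_i}^2\prod_{j=1}^nL_j\Bigr]\le3K\rho^n.
\]
Summing over $i$ gives the second term. \qed

\subsection{Proof of Lemma~\ref{lem:laplace}}\label{ss:prooflemma}

Choose $r,a,M>0$ such that $f(x)\ge a\norm x^2$ and $|h(x)|\le M\norm x^k$ for $0<\norm x\le r$. By \eqref{eq:sep}, there is $\eta>0$ such that $f(x)\ge\eta$ for $\norm x>r$. For $\alpha\ge2$, the substitution $x=u/\sqrt\alpha$ in the ball of radius $r$ gives
\[
\alpha^{k/2}m_\alpha\int he^{-\alpha f}
=m_1\int_{\norm u\le r\sqrt\alpha}\alpha^{k/2}h\bigl(u/\sqrt\alpha\bigr)\,e^{-\alpha f(u/\sqrt\alpha)}\,du
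+O\Bigl(\alpha^{(k+d)/2}e^{-(\alpha-2)\eta}\int|h|e^{-2f}\Bigr).
\]
The last term tends to $0$. The first integrand on the right is dominated by $M\norm u^ke^{-a\norm u^2}$ and tends to $P(u)e^{-\ps{u,Hu}/2}$ for $u\ne0$. The right side therefore tends to $\E P(G)$. Taking $h=1$ gives $m_\alpha Z_\alpha\to1$, and dividing by $m_\alpha Z_\alpha$ gives the second limit. \qed

\subsection{End of the proof}\label{ss:end}

Set $b_\alpha:=\pi_\alpha(\varphi)$, $W_i:=\pi_\alpha(X^i)/q_{i-1}(X^i)$ and $Y_i:=\varphi(X^i)-b_\alpha$. Then
\[
\pi_{n,\alpha}(\varphi)-\pi_\alpha(\varphi)=\frac{\sum_iW_iY_i}{\sum_iW_i}.
\]
Since $q_{i-1}\ge g_0>0$, Proposition~\ref{prop:ratio} applies to the filtration generated by the $X^i$, with
\begin{equation}\label{eq:moments}
v_\alpha:=\int\frac{\pi_\alpha^2}{g_0},\qquad
\sigma_\alpha^2:=\int\norm{\varphi-b_\alpha}^2\,\frac{\pi_\alpha^2}{g_0},\qquad
K_\alpha:=2K_0+2\norm{b_\alpha}^2.
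\end{equation}
These quantities are finite, and bounded on bounded subsets of $[1,\infty)$, because $f\ge0$ and
\[
\int(1+\norm\varphi^2)\frac{e^{-2f}}{g_0}\le c_0\int(1+\norm\varphi^2)e^{-f}\le c_0^2(1+K_0).
\]
This display also provides the integrability required in each use of Lemma~\ref{lem:laplace} below.

We have $\pi_\alpha^2=(Z_{2\alpha}/Z_\alpha^2)\,\pi_{2\alpha}$, and $Z_{2\alpha}/Z_\alpha^2\sim2^{-d/2}m_\alpha$ by the lemma. Apply the lemma to $1/g_0$ with $k=0$, and to $\psi$ and $\norm\varphi^2=g_0\psi$ with $k=2$. As $\alpha\to\infty$,
\[
v_\alpha\sim\frac{2^{-d/2}m_\alpha}{g_0(0)},\qquad
s_\alpha^2:=\int\psi\,\pi_\alpha^2\sim\frac{V_\alpha}2,\qquad
\norm{b_\alpha}^2\le\pi_\alpha(\norm\varphi^2)\sim\frac{g_0(0)\Gamma_\psi}{2\alpha}\sim\frac{V_\alpha}{v_\alpha}.
\]
The triangle inequality in $L^2(\pi_\alpha^2/g_0)$ gives $|\sigma_\alpha-s_\alpha|\le\norm{b_\alpha}\sqrt{v_\alpha}$. Hence
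\[
A^*:=\limsup_{\alpha\to\infty}\frac{\sigma_\alpha^2}{V_\alpha}\le\Bigl(\frac1{\sqrt2}+1\Bigr)^2<3.
\]
If $\varphi$ is differentiable at $0$, the lemma with $k=1$ gives $\sqrt\alpha\,b_\alpha\to0$, because $\E G=0$. In that case $A^*=1/2$.

In both cases $A>A^*$, so we can fix $\delta\in(0,1)$ with $(1-\delta)^2A>A^*$. By the asymptotics above for large $\alpha$, and by boundedness for the remaining $\alpha$, there is a constant $B>0$ such that for all $\alpha\ge1$,
\[
\frac{\sigma_\alpha^2}{(1-\delta)^2}\le AV_\alpha\Bigl(1+\frac B\alpha\Bigr),\qquad v_\alpha\le B\alpha^{d/2},\qquad K_\alpha\le B.
\]
Take $c:=4B/\delta^2$. Then \eqref{eq:n} implies $\delta^2n/(2v_\alpha)\ge2\log(n\alpha^{2-d/4})$. The last term of \eqref{eq:ratio} is therefore at most
\[
\frac{3B\alpha^{d/2-4}}n=\frac{3B}{V_1\alpha^3}\cdot\frac{V_\alpha}n.
\]
This proves \eqref{eq:main} with $C:=B+3B/(AV_1)$. \qed

\section{Proof of Corollary~\ref{cor}}\label{sec:proofcor}

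Let $\chi$ be a smooth function, equal to $1$ near $0$, with compact support in an open ball on which $f$ is $C^3$. Fix $j$, and set
\[
a:=H^{-1}\nabla\varphi_j(0),\qquad h:=\varphi_j-\chi\,\ps{a,\nabla f}.
\]
Then $h(0)=0$ and $\nabla h(0)=\nabla\varphi_j(0)-Ha=0$. Integration by parts gives $\alpha\,\pi_\alpha(\chi\ps{a,\nabla f})=\pi_\alpha(\ps{a,\nabla\chi})$, which tends to $0$ by Lemma~\ref{lem:laplace} with $k=0$. By \eqref{eq:quad},
\[
\alpha\,\pi_\alpha(\varphi_j)=\alpha\,\pi_\alpha(h)+o(1)\to\tfrac12\Delta_Hh(0)=\tfrac12\bigl(\Delta_H\varphi_j(0)-\ps{a,\nabla\Delta_Hf(0)}\bigr).
\]
Thus $\lim\alpha\norm{b_\alpha}\le\Gamma_\varphi/2$, and $2\norm{b_\alpha}^2\le D/\alpha^2$ beyond some $\tilde\alpha$ depending only on $f,\varphi,D$. It remains to apply Theorem~\ref{th:main} with $A=1$ in
\[
\E\norm{\pi_{n,\alpha}(\varphi)}^2\le2\,\E\norm{\pi_{n,\alpha}(\varphi)-b_\alpha}^2+2\norm{b_\alpha}^2.
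\]
This completes the proof. \qed

\section{Sharpness and counterexamples}\label{sec:examples}

This section supports Section~\ref{ss:compare} and is not used in the proofs above. We consider the basic scheme, with $g_0=q_0$.

\paragraph{The leading constant.}
Fix $\alpha\ge1$, and let $\sigma_\alpha^2$ be as in \eqref{eq:moments}. By the central limit theorem and the law of large numbers, $\sqrt n\,(\pi_{n,\alpha}(\varphi)-\pi_\alpha(\varphi))$ converges in law to a centered Gaussian vector whose covariance has trace $\sigma_\alpha^2$. Fatou's lemma gives
\[
\liminf_{n\to\infty}n\,\E\norm{\pi_{n,\alpha}(\varphi)-\pi_\alpha(\varphi)}^2\ge\sigma_\alpha^2.
\]
Condition \eqref{eq:n} holds for all large $n$. So if \eqref{eq:main} holds under \eqref{eq:n} for all large $\alpha$, then $A\ge A^*=\limsup\sigma_\alpha^2/V_\alpha$. This argument does not use \eqref{eq:sep}. Conversely, Section~\ref{ss:end} proves \eqref{eq:main} for every $A>A^*$ under Assumptions~\ref{hyp:f} and~\ref{hyp:q}.

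\paragraph{Coordinates.}
Read in the original coordinates, the bound of \cite{DPP} is \eqref{eq:main} with $A=9C_{f,\psi}/\Gamma_\psi$. For differentiable $\varphi$ we have $A^*=1/2$, so that bound fails when $\Gamma_\psi>18C_{f,\psi}$. An example is $d=1$, $f(x)=x^2/40$, $q_0=\pi_1$ and $\varphi=\mathrm{id}$, for which $\Gamma_\psi=20C_{f,\psi}$.

\paragraph{Separation.}
Let $d=1$, and let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Define
\[
f(x):=\frac{x^2}2+\sum_{k\ge2}\chi\bigl(2^k(|x|-k)\bigr)\Bigl(8^{-k}-\frac{x^2}2\Bigr),\qquad q_0:=\pi_1,\qquad\varphi:=\mathrm{id}.
\]
The bumps have disjoint supports. The function $f$ is smooth, even, positive outside $0$ and equal to $x^2/2$ on $[-1,1]$, and $q_0$ has moments of all orders. The printed hypotheses of \cite[Theorem~2]{DPP} hold, with $H=1$, and $b_\alpha=0$ by symmetry. For $\alpha=8^k$,
\[
\int_{|x|>1}e^{-\alpha f}\ge\frac{2^{-k}}e=\frac{\alpha^{-1/3}}e,\qquad\int_{|x|\le1}e^{-\alpha f}\le\sqrt{\frac{2\pi}\alpha}.
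\]
Along this sequence $\int_{|x|>1}\pi_\alpha\to1$. The Cauchy--Schwarz inequality then gives $\sigma_\alpha\ge\int|x|\,\pi_\alpha(x)\,dx\ge1-o(1)$, while $V_\alpha=V_1\alpha^{-1/2}\to0$. Hence $A^*=\infty$, and no constant $A$ works in \eqref{eq:main}.

\end{document}
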